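\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ms}{\mu_{\star}}
\newcommand{\Ls}{L_{\star}}
\newcommand{\Ps}{P_{\star}}

\begin{document}

\title{On-Policy Q-Learning Is Second-Order Accurate and Asymptotically Efficient for Nearly Linear-Gaussian Plants}
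\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For state-feedback linear quadratic Gaussian (LQG) control with an unknown model, system identification is known to be more accurate than Q-learning when the plant is exactly linear and Gaussian. We show that the worst-case ranking reverses when this holds only approximately. We consider fully observed Markov plants within a small distance $\delta$ of an LQG model, a class that includes any measurable nonlinearity of relative size $\delta$. Both methods run in closed loop, with a fixed Gaussian dither, after a stabilizing warm-up. They are scored against the best linear gain for the true plant under the same dither. The worst-case limiting excess cost of linear identification is of order $\delta^{2}$. The quadratic Q-function is misspecified as well, yet least squares Q-learning has excess cost $O(\delta^{4}+1/T)$ after $T$ samples, outside an event whose probability vanishes with the warm-up length. If $\delta=o(T^{-1/4})$, it attains the local asymptotic minimax bound for on-policy data, so its larger variance is exactly the price of not assuming a linear Gaussian plant. For perturbations of size $T^{-1/2}$ we also find the radius at which the two methods change places.
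\end{abstract}

\section{Introduction}

Reinforcement learning offers two routes to a controller for an unknown plant. One fits a model and designs for it. The other learns a value function or a policy directly from data. The linear quadratic problem is the standard place to compare them, and Q-learning has been applied to it since~\cite{bradtke}. The comparisons have favored the model~\cite{tu,krauth}. Most recently, Liu, Marelli, Fu and Cai~\cite{liu} proposed a least squares Q-learning recursion for the state-feedback LQG (SF-LQG) problem and compared it with the classic combination of identification and Riccati design. They recommend the classic method, because it attains the Cram\'er--Rao bound and uses fewer multiplications.

These results assume an exactly linear plant. The usual defense of model-free methods is that no plant is exactly linear, but it is not clear that this helps Q-learning. A nonlinearity of size $\delta$ makes the quadratic Q-function wrong by order $\delta$, just as it does the linear model. Error bounds for fitted value iteration are linear in the approximation error~\cite{munos}, and a gain error of order $\delta$ costs order $\delta^{2}$~\cite{mania}. Existing theory therefore suggests the same $\delta^{2}$ floor for both methods. Iterating identification and design is known not to remove the effect of undermodeling in general~\cite{hjalmarsson}. Policy search can remove it. Qu et al.~\cite{qu} show that it finds the best linear gain, within a prescribed stabilizing set, for a noiseless plant with a small smooth nonlinearity. Their guarantee uses order $\varepsilon^{-2}$ restarted rollouts for excess cost $\varepsilon$.

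The question raised in~\cite{liu}, whether Q-learning itself has any advantage in accuracy, thus remains open for plants that are only nearly linear. We answer it for the recursion of~\cite{liu}. The plant is Markov, fully observed, and within a small distance $\delta$ of an LQG model. The loop is closed after a warm-up and carries a fixed Gaussian dither. Excess cost is measured against the best linear gain under that dither. Our contributions are the following.
\begin{enumerate}
\item The classic method has worst-case limiting excess cost of order $\delta^{2}$ (Theorem~\ref{thm:classic}). The same lower bound holds for every Lipschitz rule based on finitely many autocovariances of fixed linear experiments (Proposition~\ref{prop:second}).
\item Q-learning has excess cost $O(\delta^{4}+1/T)$ on an event of high probability (Theorem~\ref{thm:q}). It uses one trajectory and needs neither $\delta$ nor the nominal model. On-policy data are essential: with any other fixed linear experiment the $\delta^{2}$ floor returns (Proposition~\ref{prop:off}).
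\item For $\delta=o(T^{-1/4})$, Q-learning is asymptotically efficient. No estimator that uses on-policy data has a smaller local minimax excess cost (Theorem~\ref{thm:eff}).
\item For perturbations of size $T^{-1/2}$ we compute the asymptotic worst case of both methods. Q-learning is better once the whole data record may differ from the LQG model by more than $MN/2$ nats, where $MN$ is the number of entries of the gain (Theorem~\ref{thm:cross}).
\end{enumerate}

The mechanism is simple. A change of gain moves the steady state of the nominal loop within the Gaussian family, and the score of a centered Gaussian family is quadratic. To first order, the best gain therefore depends on the nonlinearity only through a projection onto quadratic functions. This is the projection that Q-learning computes.

Several ingredients have earlier sources. The use of a critic whose features contain the policy score goes back to~\cite{sutton,konda}; there the critic must project the true Q-function, which a one-step regression does not do. The derivative of the log stationary density was expressed through the time-reversed chain in~\cite{morimura}. Kallus and Uehara~\cite{kallus} derived the efficient influence function of a policy gradient and attained it by estimating four nuisance functions. Our influence function is the LQG analogue of theirs. The duality between linear Q-function fitting and density ratio fitting appears in~\cite{uehara}, and the comparison of a narrow and a wide model under local misspecification follows~\cite{claeskens}. What is new here, to our knowledge, is that plain quadratic Q-learning performs the efficient correction by itself at every LQG model satisfying our assumptions, together with the resulting closed-loop guarantees.

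Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:prelim} derives the expansions on which everything rests. Sections~\ref{sec:classic} and~\ref{sec:q} treat the classic method and Q-learning. Section~\ref{sec:comp} compares them and Section~\ref{sec:conc} concludes. Estimates for Markov chains are proved in the Appendix.

\begin{notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $|z|_{W}^{2}=z^{\top}Wz$, and $\|g\|_{k}=\sup_{z}|g(z)|/(1+|z|)^{k}$. The integral of $g$ against $\mu$ is $\mu(g)$, and $pg(\xi)=\int g(\xi,x')p(dx'|\xi)$ for a kernel $p$. The space of functions $q(\xi)=\xi^{\top}E\xi+a$, with $E$ symmetric, is $\cQ$, and $[q]=E$.

The positive constants $c$, $C$, $\delta_{0}$ may change from line to line. Unless stated otherwise, they depend only on $A,B,\Sigma,Q,R,\gamma,S,L_{0},x_{0}$, defined below. The symbol $\zeta_{n}$ denotes a nonnegative random variable, which may also change, with $\|\zeta_{n}\|_{L^{q}}\le C_{q}n^{-1/2}$ for every finite $q$. By the Borel--Cantelli lemma, $\zeta_{n}\to0$ with probability one (w.p.1).
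\end{notation}

\section{Problem description}\label{sec:problem}

\paragraph{The nominal SF-LQG problem}
Let $x_{t}\in\mathbb{R}^{N}$, $u_{t}\in\mathbb{R}^{M}$ and $\xi_{t}^{\top}=[x_{t}^{\top},u_{t}^{\top}]$. The nominal model is
\[
x_{t+1}=G\xi_{t}+w_{t},\qquad G=[A,B]\neq0,
\]
with $(A,B)$ stabilizable and independent $w_{t}\sim\cN(0,\Sigma)$, $\Sigma>0$. Its transition kernel is $p_{0}$. The stage cost is $\ell(\xi)=\xi^{\top}\Delta\xi$ with $\Delta=\mathrm{diag}(Q,R)>0$, and the discount factor is $\gamma\in(0,1]$. For a symmetric matrix $\Lambda$ partitioned like $\xi$, put
\[
L(\Lambda)=\Lambda_{22}^{-1}\Lambda_{21},\qquad P(\Lambda)=\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}.
\]
The Riccati equation reads $\Ps=P(\Lambda_{\star})$ with $\Lambda_{\star}=\Delta+\gamma G^{\top}\Ps G$ and $\Ps>0$. The optimal gain is $\Ls=L(\Lambda_{\star})$, and we write $H=R+\gamma B^{\top}\Ps B$. We assume that $F=A-B\Ls$ is stable, which is automatic for $\gamma=1$.

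Controllers have the form $u_{t}=-Lx_{t}+v_{t}$, where the dither $v_{t}\sim\cN(0,S)$ is independent and $S>0$ is fixed. In the steady state of the nominal optimal loop, $\xi_{t}$ has law $\ms=\cN(0,\Gamma)$ and $x_{t}$ has law $\nu=\cN(0,\Xi)$. We equip gains with the inner product
\[
\langle X,Y\rangle=\Tr\{X^{\top}HY\Xi\},\qquad\|X\|^{2}=\langle X,X\rangle.
\]

\paragraph{The true plant}
The true plant draws $x_{t+1}$ from a kernel $p(\cdot|\xi_{t})$ close to $p_{0}$ in the following sense.

\begin{defn}
The class $\cP(\delta)$ consists of the kernels $p$ such that, for all $\xi$, $p(\cdot|\xi)\ll p_{0}(\cdot|\xi)$ and
\[
\log\int\Big(\frac{dp(\cdot|\xi)}{dp_{0}(\cdot|\xi)}\Big)^{2}dp_{0}(\cdot|\xi)\le\delta^{2}(1+|\xi|^{2}).
\]
\end{defn}

For $x_{t+1}=G\xi_{t}+f(\xi_{t})+w_{t}$ the left-hand side equals $|f(\xi)|_{\Sigma^{-1}}^{2}$, so no smoothness of $f$ is required. By convexity, $f$ may also depend on independent random variables, provided that the bound holds for each of their values. This covers bounded multiplicative noise. Small state-dependent changes in the shape of the noise are also covered.

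\paragraph{The two methods}
Both methods of~\cite{liu} can be written as
\begin{equation}
\Lambda_{n}=\Delta+\gamma\Theta_{n}\big(P(\Lambda_{n-1})\big),\qquad\hat{L}_{n}=L(\Lambda_{n}),\label{eq:rec}
\end{equation}
where the linear map $\Theta_{n}$ is computed from the transitions $(\xi_{t},x_{t+1})$, $t<n$.
\begin{itemize}
\item In the \emph{classic method}, $\Theta_{n}(P)=\hat{G}_{n}^{\top}P\hat{G}_{n}$, where $\hat{G}_{n}$ is the least squares estimate of $G$. This is identification with one Riccati iteration per sample, as in~\cite{liu} up to a one-step delay in the gain.
\item In \emph{Q-learning}, $\Theta_{n}(P)=[q]$, where $q\in\cQ$ minimizes $\sum_{t<n}(q(\xi_{t})-|x_{t+1}|_{P}^{2})^{2}$.
\end{itemize}
The initial state $x_{0}$ is fixed. During a warm-up $t<\tau$, with $\tau\ge2$, we apply a gain $L_{0}$ for which $A-BL_{0}$ is stable. The recursion starts from $\Lambda_{t_{0}}=\Delta$ at $t_{0}=\lceil\tau/2\rceil$. For $t\ge\tau$ we apply $u_{t}=-\hat{L}_{t}x_{t}+v_{t}$. There is no projection or other safeguard, and undefined inverses may be resolved by any convention.

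\paragraph{Research problem}
For $\gamma=1$, let $J_{p}(L)$ be the steady-state mean of $\ell$ on the plant $p$ under the gain $L$. More precisely, it is the infimum of that mean over invariant laws, and $+\infty$ if there is none. For $\gamma<1$, let
\[
J_{p}(L)=(1-\gamma)\,\E\sum_{t\ge0}\gamma^{t}\ell(\xi_{t}),
\]
with the plant started from the nominal steady state $\nu$. In both cases $J_{p}(L)$ is the steady-state cost of the \emph{restarted loop}, in which $p$ is replaced by $\gamma p+(1-\gamma)\nu$. We compare the methods through the excess cost
\[
\cR_{p}(L)=J_{p}(L)-\inf_{L'\in\mathbb{R}^{M\times N}}J_{p}(L').
\]

\section{Preliminary results: first-order expansions}\label{sec:prelim}

In this section we expand the best gain and the two estimated gains around $\Ls$.

\subsection{A duality for the Gaussian loop}

Let $K^{\top}=[I,-\Ls^{\top}]$ and $\cA(D)=\gamma(KG)^{\top}DKG$. Since $GK=F$, the spectral radius of $\cA$ is less than one. For a symmetric matrix $E$ define
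\[
\cD(E)=H^{-1}(D_{21}-D_{22}\Ls),\qquad D=\gamma(I-\cA)^{-1}E.
\]
This is the first-order change of the gain when $\gamma E$ is added to the right-hand side of the Riccati equation for $\Lambda_{\star}$.

Let $\cT$ be the transition operator of $\xi_{t}$ in the nominal optimal loop. Let $\cT^{*}$ be its adjoint, and $\Pi$ the orthogonal projection onto $\cQ$, both in $L^{2}(\ms)$. The score of the controller in the direction $Y$ is
\[
s_{L,Y}(\xi)=-(u+Lx)^{\top}S^{-1}Yx,
\]
and we write $s_{Y}=s_{\Ls,Y}$.

\begin{lem}\label{lem:dual}
The series $\omega_{Y}=\sum_{j\ge0}\gamma^{j}\cT^{*j}s_{Y}$ converges to an element of $\cQ$ with $\ms(\omega_{Y})=0$, which is nonzero if $Y\neq0$. For all $g\in L^{2}(\ms)$,
\begin{equation}
2\langle Y,\cD([\Pi g])\rangle=-\gamma\,\ms(\omega_{Y}g).\label{eq:dual}
\end{equation}
\end{lem}

\begin{IEEEproof}
1) Let $\cQ_{0}$ be the centered elements of $\cQ$; it contains $s_{Y}$. The operator $\cT$ preserves $\cQ_{0}$ and acts on $[q]$ as $\gamma^{-1}\cA$, whose spectral radius is less than one. In steady state, $\cT^{*}g(\xi)=\E\{g(\xi_{t-1})|\xi_{t}=\xi\}$. The pair $(\xi_{t-1},\xi_{t})$ is centered Gaussian, so this conditional law has linear mean and constant covariance. Hence $\cT^{*}$ also preserves $\cQ_{0}$, and its restriction is the adjoint of the restriction of $\cT$. The series therefore converges in $\cQ_{0}$. Finally, $(I-\gamma\cT^{*})\omega_{Y}=s_{Y}\neq0$ for $Y\neq0$.

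2) Let $E=[\Pi g]$, $D=\gamma(I-\cA)^{-1}E$ and $q(\xi)=\xi^{\top}D\xi$. Up to a constant, $q=\sum_{j}\gamma^{j+1}\cT^{j}(\Pi g-\ms(g))$. Thus
\[
\ms(s_{Y}q)=\gamma\,\ms(\omega_{Y}\Pi g)=\gamma\,\ms(\omega_{Y}g),
\]
where the last equality holds because $\omega_{Y}\in\cQ$.

3) Substitute $u=-\Ls x+v$. The part of $q$ that is odd in $v$ is $2v^{\top}(D_{21}-D_{22}\Ls)x$, and $s_{Y}=-v^{\top}S^{-1}Yx$. So $\ms(s_{Y}q)=-2\langle Y,\cD(E)\rangle$, and \eqref{eq:dual} follows.
\end{IEEEproof}

With $w=x'-G\xi$, define
\[
\epsilon(\xi,x')=2w^{\top}\Ps G\xi+|w|_{\Ps}^{2}-\Tr\{\Ps\Sigma\},\qquad d_{p}=p\epsilon.
\]
Thus $\epsilon$ is the regression noise studied in~\cite{liu}. It has zero conditional mean under $p_{0}$, and $d_{p}$ is its conditional mean under the true plant. Let $W_{Y}=\ms(\omega_{Y}\xi\xi^{\top})$. Define gain-valued functions $\psi$ and $\psi^{c}$ of $(\xi,x')$ by
\[
\langle Y,\psi\rangle=-\tfrac{\gamma}{2}\,\omega_{Y}\epsilon,\qquad\langle Y,\psi^{c}\rangle=-\gamma\,w^{\top}\Ps GW_{Y}\Gamma^{-1}\xi,
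\]
and put
\begin{equation}
X_{p}=\cD([\Pi d_{p}])=\ms(p\psi).\label{eq:Xp}
\end{equation}
The two expressions agree by \eqref{eq:dual}, and $X_{p}=O(\delta)$ by Lemma~\ref{lem:step}.

Let $V$ and $V^{c}$ be the covariance operators of $\psi$ and $\psi^{c}$ with respect to $\langle\cdot,\cdot\rangle$, for a steady-state transition of the nominal optimal loop. Expectations of functions of $(\xi,x')$ refer to this law.

\begin{lem}\label{lem:orth}
The covariance of $\psi-\psi^{c}$ is $V-V^{c}$, and it is positive definite.
\end{lem}

\begin{IEEEproof}
Let $z_{Y}=\omega_{Y}\xi-W_{Y}\Gamma^{-1}\xi$, which is the residual of $\omega_{Y}\xi$ after projection onto linear functions. Then
\begin{equation}
\langle Y,\psi-\psi^{c}\rangle=-\gamma\,w^{\top}\Ps Gz_{Y}-\tfrac{\gamma}{2}\,\omega_{Y}\big(|w|_{\Ps}^{2}-\Tr\{\Ps\Sigma\}\big).\label{eq:resid}
\end{equation}
Both terms are orthogonal to every product $w_{i}\xi_{j}$, hence to $\psi^{c}$. They are orthogonal to each other by parity in $w$, and the second is nonzero for $Y\neq0$.
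\end{IEEEproof}

\subsection{The best linear gain}

\begin{prop}\label{prop:cost}
There are $r,\delta_{0}>0$ such that the following hold for $\delta\le\delta_{0}$, $p\in\cP(\delta)$ and $L=\Ls+X_{p}+Y$:
\begin{align}
\cR_{p}(L)&\ge c\min\{1,|Y|^{2}\}-C\delta^{4}&&\text{for all }L,\label{eq:global}\\
\big|\cR_{p}(L)-\|Y\|^{2}\big|&\le C(\delta^{4}+\delta^{2}|Y|+|Y|^{3})&&\text{if }|L-\Ls|\le r.\label{eq:local}
\end{align}
Moreover, $J_{p}$ has a minimizer, and every minimizer $L_{p}$ equals $\Ls+X_{p}+O(\delta^{2})$.
\end{prop}

\begin{IEEEproof}
The argument has four steps. Write $X=L-\Ls$.

1) Let $\rho$ be an invariant law of the restarted loop with $\rho(\ell)<\infty$. The Riccati equation gives
\[
\ell(\xi)+\gamma|G\xi|_{\Ps}^{2}=|x|_{\Ps}^{2}+|u+\Ls x|_{H}^{2}.
\]
Invariance gives
\[
\rho(|x|_{\Ps}^{2})=\gamma\rho\big(|G\xi|_{\Ps}^{2}+\Tr\{\Ps\Sigma\}+d_{p}\big)+(1-\gamma)\Tr\{\Ps\Xi\}.
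\]
Combining the two, with $j_{0}=\Tr\{HS\}+\gamma\Tr\{\Ps\Sigma\}+(1-\gamma)\Tr\{\Ps\Xi\}$,
\begin{equation}
\rho(\ell)=j_{0}+\Tr\{X^{\top}HX\rho(xx^{\top})\}+\gamma\rho(d_{p}).\label{eq:ident}
\end{equation}

2) For $|X|\le r$, Lemma~\ref{lem:erg} provides the unique invariant law $\rho_{p,L}$ and the Poisson operator $Z_{p,L}$ of the restarted loop. Let $\|g\|_{2}<\infty$. Apply the first identity in \eqref{eq:pert} to the gains $L$ and $L+Y$, and then use \eqref{eq:gain}. This shows that $L\mapsto\rho_{p,L}(g)$ is differentiable, with
\[
\partial_{Y}\rho_{p,L}(g)=\rho_{p,L}\big(s_{L,Y}\,Z_{p,L}g\big).
\]
At $(p_{0},\Ls)$ we have $\rho=\ms$ and $Zg=\sum_{j}\gamma^{j}(\cT^{j}g-\ms(g))$, so the derivative is $\ms(\omega_{Y}g)$.

Now replace $Z_{p,L}$, $s_{L,Y}$ and $\rho_{p,L}$, in this order, by their values at $(p_{0},\Ls)$. The constant in \eqref{eq:pert} plays no role, because $\rho_{p,L}(s_{L,Y})=0$. By \eqref{eq:pert} and \eqref{eq:diff},
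\begin{equation}
\begin{aligned}
|\rho_{p,L}(g)-\ms(g)|&\le C(\delta+|X|)\|g\|_{2},\\
|\partial_{Y}\rho_{p,L}(g)-\ms(\omega_{Y}g)|&\le C(\delta+|X|)\,|Y|\,\|g\|_{2}.
\end{aligned}\label{eq:deriv}
\end{equation}

3) By \eqref{eq:ident}, $J_{p}(L)=j_{0}+\|X\|^{2}-2\langle X,X_{p}\rangle+e(X)$, where
\[
e(X)=\Tr\{X^{\top}HX(\rho_{p,L}(xx^{\top})-\Xi)\}+\gamma\rho_{p,L}(d_{p})+2\langle X,X_{p}\rangle.
\]
We have $\|d_{p}\|_{2}\le C\delta$ by Lemma~\ref{lem:step}, and $2\langle Y,X_{p}\rangle=-\gamma\ms(\omega_{Y}d_{p})$. Hence \eqref{eq:deriv} gives $|\nabla e(X)|\le C(\delta+|X|)^{2}$. Integrating along the segment from $X_{p}$ to $X=X_{p}+Y$,
\begin{equation}
\big|J_{p}(L)-J_{p}(\Ls+X_{p})-\|Y\|^{2}\big|\le C(\delta^{2}|Y|+|Y|^{3}).\label{eq:taylor}
\end{equation}
For small $r$ and $\delta_{0}$, it follows that on the ball $|X|\le r$,
\begin{equation}
J_{p}(L)-J_{p}(\Ls+X_{p})\ge\tfrac{1}{2}\|Y\|^{2}-C\delta^{4}.\label{eq:ball}
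\end{equation}

4) Let $L$ be arbitrary and suppose that $\rho(\ell)\le j_{0}+1$. Then $|\rho(d_{p})|\le C\delta$, and $\rho$ gives mass at least $1/2$ to a fixed bounded set. On that set $p(x'x'^{\top})\ge\Sigma/2$ by Lemma~\ref{lem:step}. Invariance then gives $\rho(xx^{\top})\ge\gamma\Sigma/4$. By \eqref{eq:ident},
\[
J_{p}(L)\ge j_{0}+c\min\{1,|X|^{2}\}-C\delta\qquad\text{for all }L,
\]
while $J_{p}(\Ls)\le j_{0}+C\delta$. So, for small $\delta_{0}$, we have $\cR_{p}(L)\ge c$ outside the ball. The infimum is therefore attained inside it, where $J_{p}$ is continuous. By \eqref{eq:ball}, $0\le\cR_{p}(\Ls+X_{p})\le C\delta^{4}$. All claims now follow from \eqref{eq:taylor} and \eqref{eq:ball}.
\end{IEEEproof}

\subsection{The estimated gains}

\begin{prop}\label{prop:exp}
Let $\delta\le\delta_{0}$ and $p\in\cP(\delta)$. Let $\chi=\psi$ for Q-learning and $\chi=\psi^{c}$ for the classic method. There is an event $\Omega$, of probability at least $1-C\tau^{-2}$, on which $|\hat{L}_{T}-\Ls|\le r$ for all $T\ge\tau$, and
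\begin{equation}
\hat{L}_{T}-\Ls=\ms(p\chi)+\frac{m_{T}}{T}+O(\delta^{2}+\zeta_{T}^{2})\label{eq:exp}
\end{equation}
for all $T\ge\tau^{2}$, where $|m_{T}|/T\le\zeta_{T}$. If $p$ and $\tau$ vary with $T$ so that $\delta\to0$, $\tau\to\infty$ and $\tau^{2}\le T$, then $m_{T}/\sqrt{T}$ converges in law to $\cN(0,\mathrm{Cov}\,\chi)$.
\end{prop}

\begin{IEEEproof}
The claim is void for bounded $\tau$, so we take $\tau$ large. We may also reduce $r$.

1) \emph{The Riccati recursion.} Let $E_{n}(P)=\Theta_{n}(P)-G^{\top}PG$ and $D_{n}=\Lambda_{n}-\Lambda_{\star}$. The derivative of $P(\cdot)$ at $\Lambda_{\star}$ is $D\mapsto K^{\top}DK$. So, for small $D_{n-1}$ and $E_{n}$,
\begin{equation}
D_{n}=\cA D_{n-1}+\gamma E_{n}(\Ps)+O\big(|D_{n-1}|^{2}+|E_{n}||D_{n-1}|\big).\label{eq:ric}
\end{equation}
Measure $D_{n}$ in a norm in which $\cA$ is a strict contraction. There are a ball $\mathcal{B}$ around $\Lambda_{\star}$, on which $|L(\Lambda)-\Ls|\le r$, and constants $\lambda<1$, $e_{0}>0$ with the following property. If $\Lambda_{n-1}\in\mathcal{B}$ and $|E_{n}|\le e_{0}$, then $\Lambda_{n}\in\mathcal{B}$ and
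\begin{equation}
|D_{n}|\le\lambda|D_{n-1}|+C|E_{n}|.\label{eq:contr}
\end{equation}
With $E_{n}\equiv0$, the recursion started at $\Delta$ is Riccati value iteration, which converges to $\Lambda_{\star}$. It thus enters the interior of $\mathcal{B}$ after some number $k_{0}$ of steps. By continuity, after reducing $e_{0}$, so does every recursion with $|E_{n}|\le e_{0}$.

2) \emph{The event $\Omega$.} Consider an auxiliary loop, driven by the same randomness, that applies $\Ls$ instead of $\hat{L}_{t}$ whenever $t\ge\tau$ and $\Lambda_{t}\notin\mathcal{B}$. Lemma~\ref{lem:avg} applies to it. All random variables below refer to this loop.

For Q-learning, let $\phi(\xi)$ be a basis of $\cQ$ and $y=x'x'^{\top}-p_{0}(x'x'^{\top})$. For the classic method, let $\phi(\xi)=\xi$ and $y=x'-G\xi$. Put
\[
U_{n}=\frac{1}{n}\sum_{t<n}\phi(\xi_{t})\phi(\xi_{t})^{\top},\qquad b_{n}=\frac{1}{n}\sum_{t<n}\phi(\xi_{t})\otimes y(\xi_{t},x_{t+1}).
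\]
In both cases the regression is exact under $p_{0}$, so its coefficients differ from their nominal values by $U_{n}^{-1}b_{n}$. The map $E_{n}$ is a polynomial function of this difference and vanishes at zero.

By Lemma~\ref{lem:avg}, $U_{n}$ is within $C(\delta+r)+\zeta_{n}$ of a convex combination of two fixed positive definite matrices. Also,
\begin{equation}
b_{n}=\frac{m_{n}'}{n}+\frac{1}{n}\sum_{t<n}(\phi\otimes py)(\xi_{t}),\label{eq:b}
\end{equation}
where $m_{n}'$ is a martingale whose increments have bounded moments of every order. Lemma~\ref{lem:step} gives $\|\phi\otimes py\|_{5}\le C\delta$. Burkholder's inequality and Lemma~\ref{lem:avg} then give $|b_{n}|\le C\delta+\zeta_{n}$.

Choose $r$, then $\mathcal{B}$ and $e_{0}$, then $\delta_{0}$, small. Let $\Omega$ be the event that the two variables $\zeta_{n}$ just introduced stay below a small constant for all $n\ge t_{0}$. Markov's inequality with sixth moments bounds the probability of its complement by $C\sum_{n\ge t_{0}}n^{-3}\le C\tau^{-2}$. On $\Omega$ we have $U_{n}\ge cI$ and
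\[
|E_{n}|\le\min\{e_{0},\,C\delta+\zeta_{n}\},\qquad n\ge t_{0}.
\]
By step 1, $\Lambda_{n}\in\mathcal{B}$ for all $n\ge\tau\ge t_{0}+k_{0}$. So the auxiliary and true loops coincide on $\Omega$.

3) \emph{The data are nearly on-policy.} From now on we work on $\Omega$. Iterating \eqref{eq:contr}, and using $\sum_{i=1}^{n}\lambda^{n-i}i^{-1/2}\le Cn^{-1/2}$, we obtain
\[
|D_{n}|+|\hat{L}_{n}-\Ls|\le C\delta+\zeta_{n},\qquad n\ge\tau.
\]
Insert this into Lemma~\ref{lem:avg}. By the inequalities of H\"older and Minkowski, $n^{-1}\sum_{\tau\le t<n}\zeta_{t}(1+|x_{t}|)^{k+1}$ is again a $\zeta_{n}$. For $n\ge\tau^{2}/2$ the warm-up has weight $\tau/n\le Cn^{-1/2}$. Hence, for such $n$ and each $g$ with $\|g\|_{k}<\infty$,
\begin{equation}
\Big|\frac{1}{n}\sum_{t<n}g(\xi_{t})-\ms(g)\Big|\le\|g\|_{k}(C\delta+\zeta_{n}).\label{eq:onpol}
\end{equation}
Apply this to $\phi\phi^{\top}$ and to the last term of \eqref{eq:b}. With $U_{\star}=\ms(\phi\phi^{\top})$,
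\[
U_{n}^{-1}b_{n}=U_{\star}^{-1}\big(\ms(\phi\otimes py)+m_{n}'/n\big)+O(\delta^{2}+\zeta_{n}^{2}).
\]
Therefore, for a fixed linear map $\mathcal{L}$,
\[
E_{n}(\Ps)=\mathcal{L}\big(\ms(\phi\otimes py)+m_{n}'/n\big)+O(\delta^{2}+\zeta_{n}^{2}).
\]

4) \emph{The expansion.} Unroll \eqref{eq:ric} over the last $\lfloor T/2\rfloor$ steps. For $j\le T/2$, Burkholder's inequality gives
\[
\big\|m_{T-j}'/(T-j)-m_{T}'/T\big\|_{L^{q}}\le C_{q}\,j/T,
\]
which is summable against $\|\cA^{j}\|$. Thus
\[
D_{T}=\gamma(I-\cA)^{-1}\mathcal{L}\big(\ms(\phi\otimes py)+m_{T}'/T\big)+O(\delta^{2}+\zeta_{T}^{2}).
\]
Since $L(\Lambda_{\star}+D)=\Ls+H^{-1}(D_{21}-D_{22}\Ls)+O(|D|^{2})$, we obtain \eqref{eq:exp} with
\[
\chi=\cD\mathcal{L}(\phi\otimes y),\qquad m_{T}=\sum_{t<T}\big(\chi(\xi_{t},x_{t+1})-p\chi(\xi_{t})\big).
\]
It remains to identify $\chi$. Write $\mathcal{L}(\phi\otimes y)=[q]$ for a single sample $(\xi,x')$.

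For Q-learning, $q(\cdot)=\phi(\cdot)^{\top}U_{\star}^{-1}\phi(\xi)\,\epsilon$. Since $\omega_{Y}\in\cQ$, we get $\ms(\omega_{Y}q)=\omega_{Y}(\xi)\epsilon$.

For the classic method, the sample perturbs $G$ by $w\xi^{\top}\Gamma^{-1}$. So $q(\tilde{\xi})=2(G\tilde{\xi})^{\top}\Ps w\,\xi^{\top}\Gamma^{-1}\tilde{\xi}$ and $\ms(\omega_{Y}q)=2w^{\top}\Ps GW_{Y}\Gamma^{-1}\xi$.

By \eqref{eq:dual}, $\chi=\psi$ and $\chi=\psi^{c}$, respectively.

5) \emph{The limit law.} By Lemma~\ref{lem:step}, the conditional covariance of $\chi$ given $\xi$ differs from its nominal value by at most $C\delta$ times a polynomial in $|\xi|$. By \eqref{eq:onpol}, its time average converges in probability to $\mathrm{Cov}\,\chi$. Fourth moments are bounded, so the martingale central limit theorem~\cite[Cor.~3.1]{hall} applies.
\end{IEEEproof}

\section{Classic solution using system identification}\label{sec:classic}

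\subsection{Asymptotic properties of the estimate}

The classic method misses the part \eqref{eq:resid} of the first-order shift of the best gain.

\begin{thm}\label{thm:classic}
Let $\delta\le\delta_{0}$. For each $p\in\cP(\delta)$, with probability at least $1-C\tau^{-2}$, the classic method satisfies $\limsup_{T}\cR_{p}(\hat{L}_{T})\le C\delta^{2}$. There is a smooth compactly supported $f$, with $|f|_{\Sigma^{-1}}\le1$, such that on the plant
\begin{equation}
x_{t+1}=G\xi_{t}+\delta f(\xi_{t})+w_{t}\label{eq:plant}
\end{equation}
it satisfies, with probability at least $1-C\tau^{-2}$,
\[
\liminf_{T\to\infty}\cR_{p}(\hat{L}_{T})\ge c\delta^{2}.
\]
\end{thm}

\begin{IEEEproof}
By \eqref{eq:Xp} and \eqref{eq:exp}, on $\Omega$,
\[
\hat{L}_{T}-\Ls-X_{p}=\ms\big(p(\psi^{c}-\psi)\big)+O(\delta^{2}+\zeta_{T}).
\]
The first term is $O(\delta)$, so \eqref{eq:local} gives the upper bound. For the plant \eqref{eq:plant}, equation \eqref{eq:resid} gives
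\begin{equation}
\big\langle Y,\ms\big(p(\psi^{c}-\psi)\big)\big\rangle=\gamma\delta\,\ms(f^{\top}\Ps Gz_{Y})+O(\delta^{2}).\label{eq:bias}
\end{equation}
Fix $Y\neq0$. The polynomial $Gz_{Y}$ is nonzero, since its cubic part is $(\xi^{\top}[\omega_{Y}]\xi)\,G\xi$. Take $f$ to be $Gz_{Y}$ times a small nonnegative smooth bump function. The integral in \eqref{eq:bias} is then positive, and \eqref{eq:global} gives the lower bound.
\end{IEEEproof}

\subsection{Other methods based on second-order statistics}

The obstruction is not specific to least squares.

\begin{prop}\label{prop:second}
Consider finitely many experiments with fixed gains $L_{i}$, where $A-BL_{i}$ is stable, and with dither covariances $S_{i}>0$. Let a design rule map finitely many steady-state moments $\E\,\xi_{t+j}\xi_{t}^{\top}$ of these experiments to a gain, and let it be Lipschitz near their nominal values. There are a smooth compactly supported $f$ and a constant $c>0$, depending on the experiments, with the following property. For all small $\delta$, the rule has excess cost at least $c\delta^{2}$ on one of the two plants \eqref{eq:plant} given by $f$ and $-f$.
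\end{prop}

\begin{IEEEproof}
1) Let $\mu_{i}$ be the nominal steady-state law of experiment $i$, and fix $Y\neq0$. Distinct centered Gaussian densities are linearly independent over the polynomials, as one sees by comparing decay rates along a generic line. So the product of the cubic $\omega_{Y}\Ps G\xi$ and the density of $\ms$ is not a sum of linear functions times the densities of the $\mu_{i}$. Hence there is a smooth compactly supported $f$, with $|f|_{\Sigma^{-1}}\le1$, such that
\[
\mu_{i}(f\xi^{\top})=0\ \text{ for all }i,\qquad\ms(\omega_{Y}f^{\top}\Ps G\xi)\neq0.
\]
By \eqref{eq:Xp}, the shifts $X_{p}$ of the two plants differ by at least $c\delta$.

2) Under the nominal law, $\E\{\xi_{t}|\xi_{t+j}\}$ is linear, so $\E f(\xi_{t+j})\xi_{t}^{\top}=0$ for all $j\ge0$. By \eqref{eq:pert} and \eqref{eq:diff}, each such moment is $O(\delta)$ on the perturbed plants. Substitute \eqref{eq:plant} into the Lyapunov equation for $\E\,\xi_{t}\xi_{t}^{\top}$ and into the recursion in $j$ for $\E\,\xi_{t+j}\xi_{t}^{\top}$. The terms involving $f$ are $\delta$ times these moments, or carry a factor $\delta^{2}$. So all the moments used by the rule are within $O(\delta^{2})$ of their nominal values.

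3) The two designed gains therefore differ by $O(\delta^{2})$. One of them is at distance at least $c\delta$ from its own $\Ls+X_{p}$, and \eqref{eq:global} applies.
\end{IEEEproof}

\section{Solution using Q-learning}\label{sec:q}

\subsection{Accuracy of the estimate}

For Q-learning, the first-order term in \eqref{eq:exp} is exactly the shift \eqref{eq:Xp} of the best gain. This gives our main result.

\begin{thm}\label{thm:q}
Under the assumptions of Section~\ref{sec:problem}, there are $\delta_{0},C>0$ such that the following holds for all $\delta\le\delta_{0}$, $p\in\cP(\delta)$ and $\tau\ge2$. There is an event $\Omega$, of probability at least $1-C\tau^{-2}$, such that Q-learning satisfies
\[
\E\big\{\cR_{p}(\hat{L}_{T})\,\mathbf{1}_{\Omega}\big\}\le C\Big(\delta^{4}+\frac{1}{T}\Big)\qquad\text{for all }T\ge\tau^{2},
\]
and
\[
\limsup_{T\to\infty}\cR_{p}(\hat{L}_{T})\le C\delta^{4}\qquad\text{w.p.1 on }\Omega.
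\]
In particular, $\tau=\lfloor\sqrt{T}\rfloor$ gives $\E\min\{1,\cR_{p}(\hat{L}_{T})\}\le C(\delta^{4}+1/T)$.
\end{thm}

\begin{IEEEproof}
By \eqref{eq:Xp} and \eqref{eq:exp}, on $\Omega$,
\begin{equation}
\hat{L}_{T}-\Ls-X_{p}=m_{T}/T+O(\delta^{2}+\zeta_{T}^{2}).\label{eq:qexp}
\end{equation}
Since $|\hat{L}_{T}-\Ls|\le r$, inequality \eqref{eq:local} gives $\cR_{p}(\hat{L}_{T})\le C(\delta^{4}+\zeta_{T}^{2})$. Take expectations for the first claim, and use $\zeta_{T}\to0$ for the second.
\end{IEEEproof}

\subsection{Asymptotic efficiency}

On the exact LQG model, Q-learning has the larger covariance, since $V>V^{c}$. The next result shows that this excess cannot be avoided by a method that is to work near that model as well.

Call an input policy \emph{on-policy} if, under $p_{0}$, the empirical law of $\xi_{0},\dots,\xi_{T-1}$ converges weakly to $\ms$ in probability. The policy may be adaptive and randomized, and may depend on $T$. By \eqref{eq:onpol}, both loops of Section~\ref{sec:problem} are on-policy when $\tau\to\infty$ and $\tau^{2}\le T$.

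\begin{thm}\label{thm:eff}
Under the assumptions of Section~\ref{sec:problem}, the following hold.
\begin{enumerate}
\item Let $\delta_{T}=o(T^{-1/4})$, $\tau\to\infty$ and $\tau^{2}\le T$. For every sequence $p_{T}\in\cP(\delta_{T})$, Q-learning satisfies, in law,
\[
\sqrt{T}(\hat{L}_{T}-L_{p_{T}})\to\mathsf{Z}\sim\cN(0,V),\qquad T\,\cR_{p_{T}}(\hat{L}_{T})\to\|\mathsf{Z}\|^{2}.
\]
Consequently,
\[
\lim_{b\to\infty}\lim_{T\to\infty}\sup_{p\in\cP(\delta_{T})}\E\min\{b,T\cR_{p}(\hat{L}_{T})\}=\Tr V.
\]
\item For every on-policy input policy, and every gain $\tilde{L}_{T}$ computed from its first $T$ transitions,
\[
\sup_{b,\varrho>0}\ \liminf_{T\to\infty}\sup_{p\in\cP(\varrho/\sqrt{T})}\E\min\{b,T\cR_{p}(\tilde{L}_{T})\}\ge\Tr V.
\]
This holds even if the nominal model is known.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) Since $\sqrt{T}\delta_{T}^{2}\to0$, the two limit laws follow from \eqref{eq:qexp} and Propositions~\ref{prop:cost} and~\ref{prop:exp}. The sequence $p_{T}$ is arbitrary, so bounded continuous losses converge uniformly over $\cP(\delta_{T})$.

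2) Use orthonormal coordinates for gains. Let $h(\xi,x')\in\mathbb{R}^{MN}$ be bounded and continuous, with $p_{0}h=0$. Such functions approximate $\psi$ arbitrarily well in $L^{2}$: approximate it by a continuous compactly supported function and subtract the conditional mean. As $V>0$, we may assume that $\mathcal{I}=\E hh^{\top}$ is invertible. For $a\in\mathbb{R}^{MN}$ and large $T$, define
\[
p_{T,a}=(1+a^{\top}h/\sqrt{T})\,p_{0}.
\]
This kernel belongs to $\cP(\varrho/\sqrt{T})$ with $\varrho=|a|\sup|h|$. By \eqref{eq:Xp}, $\sqrt{T}X_{p_{T,a}}=\E\{\psi h^{\top}\}a$.

3) The input policy cancels in the likelihood ratio of $p_{T,a}$ to $p_{0}$. With $h_{t}=h(\xi_{t},x_{t+1})$, its logarithm is
\[
\frac{1}{\sqrt{T}}\sum_{t<T}a^{\top}h_{t}-\frac{1}{2T}\sum_{t<T}(a^{\top}h_{t})^{2}+O(T^{-1/2}).
\]
The function $p_{0}(hh^{\top})$ is bounded and continuous. The on-policy assumption and the martingale limit theorems therefore show that, under $p_{0}$, $T^{-1}\sum h_{t}h_{t}^{\top}\to\mathcal{I}$ in probability and $T^{-1/2}\sum h_{t}\to\cN(0,\mathcal{I})$ in law. So the family is locally asymptotically normal.

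We use the local asymptotic minimax theorem~\cite[Th.~3.11.5]{vdv}. In such a family, suppose that a parameter $\kappa_{T}(a)$ satisfies $\sqrt{T}(\kappa_{T}(a)-\kappa_{T}(0))\to\dot{\kappa}a$. Then, for every estimator $\tilde{\kappa}_{T}$ and every nonnegative loss $l$ with closed, convex, symmetric sublevel sets,
\[
\sup_{\mathsf{A}\text{ finite}}\liminf_{T\to\infty}\max_{a\in\mathsf{A}}\E_{a}\,l\big(\sqrt{T}(\tilde{\kappa}_{T}-\kappa_{T}(a))\big)\ge\int l\,d\cN(0,\dot{\kappa}\mathcal{I}^{-1}\dot{\kappa}^{\top}).
\]
We take $\kappa_{T}(a)=\Ls+X_{p_{T,a}}$, $\dot{\kappa}=\E\psi h^{\top}$ and $l=\min\{b,\|\cdot\|^{2}\}$.

4) Fix $a$ and $b$. Apply \eqref{eq:local} when $\sqrt{T}|L-\kappa_{T}(a)|$ is below a large constant, and \eqref{eq:global} otherwise. This gives, uniformly in $L$,
\[
\min\{b,T\cR_{p_{T,a}}(L)\}\ge l\big(\sqrt{T}(L-\kappa_{T}(a))\big)-o(1).
\]
Letting $b\to\infty$, we obtain the lower bound $\Tr\{\dot{\kappa}\mathcal{I}^{-1}\dot{\kappa}^{\top}\}$. It tends to $\Tr V$ as $h\to\psi$.
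\end{IEEEproof}

\subsection{The role of the experiment}

The cancellation in Theorem~\ref{thm:q} needs data from the optimal loop. In particular, it fails for the open-loop white input of the first simulation in~\cite{liu}.

\begin{prop}\label{prop:off}
Suppose that the gain $L_{0}$ is applied at all times, with dither covariance $S'>0$, and that $(L_{0},S')\neq(\Ls,S)$. Then the lower bound of Theorem~\ref{thm:classic} also holds for Q-learning, with a suitable $f$ and with constants that also depend on $S'$.
\end{prop}

\begin{IEEEproof}
Let $\mu'$ be the nominal steady-state law of this experiment, and $\Pi'$ the projection onto $\cQ$ in $L^{2}(\mu')$. Lemma~\ref{lem:avg} now gives \eqref{eq:onpol} with $\mu'$ in place of $\ms$. Steps 1 to 4 of the proof of Proposition~\ref{prop:exp} then yield, on $\Omega$,
\[
\hat{L}_{T}-\Ls=\cD([\Pi'd_{p}])+O(\delta^{2}+\zeta_{T}).
\]
Fix $Y\neq0$, and let $\omega'\in\cQ$ satisfy $\mu'(\omega'q)=\ms(\omega_{Y}q)$ for all $q\in\cQ$. Let $g'$ and $g_{\star}$ be the densities of $\mu'$ and $\ms$. For the plant \eqref{eq:plant}, equation \eqref{eq:dual} gives
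\[
\langle Y,\cD([\Pi'd_{p}])-X_{p}\rangle=-\gamma\delta\int(\omega'g'-\omega_{Y}g_{\star})\,f^{\top}\Ps G\xi\,d\xi+O(\delta^{2}).
\]
The laws $\mu'$ and $\ms$ differ, because their conditionals of $u$ given $x$ do. So $g'/g_{\star}$ is not a rational function, and the analytic function $\omega'g'-\omega_{Y}g_{\star}$ is not identically zero. Take $f$ to be $(\omega'g'-\omega_{Y}g_{\star})G\xi$ times a small nonnegative bump function, and apply \eqref{eq:global}.
\end{IEEEproof}

One may wish to remove the dither after learning. Let $\cR_{p}^{0}$ be the excess cost defined as in Section~\ref{sec:problem} with $S=0$. For nonlinearities in the state, which is the structure considered in~\cite{qu}, a small dither makes the $\delta^{2}$ term as small as desired.

\begin{cor}\label{cor:dither}
Let $x_{t+1}=G\xi_{t}+f(x_{t})+w_{t}$ with $|f(x)|_{\Sigma^{-1}}^{2}\le\delta^{2}(1+|x|^{2})$. Let $|S|\le1$ and $\delta\le\delta_{0}$. Then, w.p.1 on $\Omega$, Q-learning satisfies
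\[
\limsup_{T\to\infty}\cR_{p}^{0}(\hat{L}_{T})\le C'|S|^{2}\delta^{2}+C\delta^{4},
\]
where $C'$ does not depend on $S$.
\end{cor}

\begin{IEEEproof}
Fix $S'>0$ such that $\Sigma'=\Sigma-BS'B^{\top}\ge\Sigma/2$. The undithered loop has the same state process as the loop with noise covariance $\Sigma'$ and dither covariance $S'$. Their costs differ by the constant $\Tr\{RS'\}$. So Proposition~\ref{prop:cost} applies to $\cR_{p}^{0}$, with some shift $X_{p}^{0}$ and with the undithered state covariance $\Xi^{0}=\Xi+O(|S|)$.

The map $\cD$ and the function $d_{p}$ are the same in the two problems. With $v=u+\Ls x$,
\[
d_{p}=\big(2x^{\top}F^{\top}\Ps f+|f|_{\Ps}^{2}\big)+2v^{\top}B^{\top}\Ps f.
\]
The projection of the first term onto $\cQ$ is its projection onto $\mathrm{span}\{1,x_{i}x_{j}\}$ in $L^{2}(\nu)$. The projection of the second is $2v^{\top}B^{\top}\Ps\,\nu(fx^{\top})\Xi^{-1}x$. Both depend on the noise covariances only through $\Xi$. Differentiating the Gaussian density shows that both are Lipschitz in $\Xi$, with constant at most $C'\delta$. Hence $|X_{p}-X_{p}^{0}|\le C'|S|\delta$. Now use \eqref{eq:qexp}, and \eqref{eq:local} for $\cR_{p}^{0}$.
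\end{IEEEproof}

\section{Comparison}\label{sec:comp}

\subsection{Where the ranking reverses}

Let $h(\xi,x')$ be scalar, bounded and continuous, with $p_{0}h=0$, and let $p_{T}=(1+h/\sqrt{T})p_{0}$. Take $\tau\to\infty$ and $\tau^{2}\le T$.

\begin{thm}\label{thm:cross}
For either method, the Kullback--Leibler divergence of the law of the first $T$ transitions under $p_{T}$ from their law under $p_{0}$ tends to $\E h^{2}/2$. Also, $T\cR_{p_{T}}(\hat{L}_{T})$ converges in law. The supremum, over $\E h^{2}\le\varrho^{2}$, of the mean of the limit is
\[
\Tr V\ \text{ for Q-learning},\qquad\Tr V^{c}+\varrho^{2}\lambda_{\max}(V-V^{c})\ \text{ for the classic method}.
\]
Thus Q-learning has the smaller worst case if and only if
\[
\varrho^{2}>\frac{\Tr\{V-V^{c}\}}{\lambda_{\max}(V-V^{c})},
\]
and this threshold lies between $1$ and $MN$.
\end{thm}

\begin{IEEEproof}
The divergence equals $(2T)^{-1}\sum_{t<T}\E\,p_{0}h^{2}(\xi_{t})+O(T^{-1/2})$, which converges by \eqref{eq:onpol} and bounded convergence. Theorem~\ref{thm:eff} covers Q-learning.

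For the classic method, $\sqrt{T}\,\ms(p_{T}\chi)=\E\chi h$ for $\chi\in\{\psi,\psi^{c}\}$. So \eqref{eq:exp} gives
\[
\sqrt{T}(\hat{L}_{T}-\Ls-X_{p_{T}})\to\cN\big(\E(\psi^{c}-\psi)h,\,V^{c}\big)
\]
in law. By \eqref{eq:local}, $T\cR_{p_{T}}(\hat{L}_{T})$ converges to the squared norm of this limit, whose mean is $\Tr V^{c}+\|\E(\psi-\psi^{c})h\|^{2}$. The admissible $h$ are dense among the square integrable functions with $p_{0}h=0$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:orth}, the supremum of the last term is $\varrho^{2}\lambda_{\max}(V-V^{c})$. The bounds on the threshold hold because $V-V^{c}$ is positive definite on a space of dimension $MN$.
\end{IEEEproof}

The threshold concerns the whole record. The divergence per sample that the classic method can tolerate in this comparison is therefore at most $MN/(2T)$.

\subsection{Test system}

The nonlinearity that separates the methods need not be artificial. Consider the scalar plant
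\[
x_{t+1}=Ax_{t}+Bu_{t}+\delta\sin x_{t}+w_{t},\qquad AB\neq0,
\]
for which $F\neq0$. Gaussian conditioning gives $\cT^{*}s_{Y}=-YBF(x^{2}-\Xi)/\Xi$ and $\cT^{*}(x^{2}-\Xi)=F^{2}(x^{2}-\Xi)$. Hence
\[
\omega_{Y}=s_{Y}-\frac{\gamma YBF}{\Xi(1-\gamma F^{2})}(x^{2}-\Xi).
\]
Only the multiple of $x^{3}-3\Xi x$ in $Gz_{Y}$ is correlated with $\sin x$, and $\nu((x^{3}-3\Xi x)\sin x)=-\Xi^{3}e^{-\Xi/2}$. By \eqref{eq:bias}, on $\Omega$, the classic gain misses the best gain by
\[
\hat{L}_{T}-L_{p}=\frac{\gamma^{2}\Ps BF^{2}\,\Xi\,e^{-\Xi/2}}{H(1-\gamma F^{2})}\,\delta+O(\delta^{2}+\zeta_{T}).
\]
The coefficient of $\delta$ is nonzero and stays away from zero as $S\to0$. For Q-learning this term is absent.

\section{Conclusion}\label{sec:conc}

On an exactly linear Gaussian plant, identification is the more accurate method, in agreement with~\cite{liu}. On nearby Markov plants, on-policy Q-learning with dither tracks the best linear gain to second order, while linear identification has a first-order error in the worst case. The additional variance of Q-learning is the least that any on-policy method must accept to be reliable near the LQG model.

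The results have limits. They are local in $\delta$, and their constants depend on the nominal model and on the dither. The state must be measured, so unmodeled dynamics are not covered. The benchmark is the best linear gain, which a nonlinear controller may outperform. For $\gamma<1$, the cost is measured from the nominal steady state. The lower bounds of Section~\ref{sec:classic} do not apply to the identification of nonlinear models. Finally, we have not shown that the exponent $4$ is sharp.

\appendices

\section{Estimates for nearly Gaussian chains}

Write $\pi_{L}g(x)=\E\,g(x,-Lx+v)$. Differentiating the Gaussian density of $v$ shows that, for $L$ and $Y$ in bounded sets,
\begin{equation}
\begin{aligned}
\|(\pi_{L+Y}-\pi_{L})g\|_{k+1}&\le C_{k}|Y|\,\|g\|_{k},\\
\|(\pi_{L+Y}-\pi_{L})g-\pi_{L}(s_{L,Y}g)\|_{k+2}&\le C_{k}|Y|^{2}\|g\|_{k}.
\end{aligned}\label{eq:gain}
\end{equation}

\begin{lem}\label{lem:step}
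Let $\delta\le1$, $p\in\cP(\delta)$ and $w=x'-G\xi$. Then:
\begin{enumerate}
\item $(p|w|^{k})^{1/k}(\xi)\le C\delta|\xi|+C_{k}$ for $k\ge1$, with $C$ independent of $k$;
\item $\|(p-p_{0})g\|_{k+1}\le C_{k}\delta\|g\|_{k}$ for $k\ge0$;
\item $\|d_{p}\|_{2}\le C\delta$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\kappa=\delta(1+|\xi|^{2})^{1/2}$. By the Cauchy--Schwarz inequality,
\[
p(|w|>a\,|\,\xi)\le e^{\kappa^{2}/2}\,p_{0}(|w|>a\,|\,\xi)^{1/2}\le Ce^{\kappa^{2}/2-ca^{2}}.
\]
Taking $a=\kappa/\sqrt{2c}+s$ bounds this by $Ce^{-cs^{2}}$, which gives the first claim.

If $\kappa\le1$, then $|(p-p_{0})g|\le(e^{\kappa^{2}}-1)^{1/2}(p_{0}g^{2})^{1/2}\le C\kappa(p_{0}g^{2})^{1/2}$. If $\kappa>1$, then $|(p-p_{0})g|\le\kappa(p|g|+p_{0}|g|)$. Together with the first claim, these give the second.

The same two cases, applied to $w$ and $ww^{\top}$, give $|pw|\le C\kappa$ and $|p(ww^{\top})-\Sigma|\le C(\kappa+\kappa^{2})$. The third claim follows from the definition of $\epsilon$.
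\end{IEEEproof}

The transition operator of $\xi_{t}$ is $\cK=p\pi_{L}$, or $\cK=(\gamma p+(1-\gamma)\nu)\pi_{L}$ for the restarted loop. Consider two loops of the same kind, with bounded gains $L$ and $L'$. If one plant is $p_{0}$ and the other is in $\cP(\delta)$, then Lemma~\ref{lem:step} and \eqref{eq:gain} give
\begin{equation}
\|(\cK'-\cK)g\|_{k+1}\le C_{k}(\delta+|L'-L|)\|g\|_{k}.\label{eq:diff}
\end{equation}
If the two plants are equal, this holds without the term $\delta$.

\begin{lem}\label{lem:erg}
Let $A-BL_{c}$ be stable. There are $r,\delta_{0}>0$ and a norm $|\cdot|_{c}$ such that the following hold for $|L-L_{c}|\le r$, $\delta\le\delta_{0}$ and $p\in\cP(\delta)$.
\begin{enumerate}
\item For every $k\ge1$, the function $\mathcal{V}=|x|_{c}^{k}$ satisfies $\pi_{L}p\mathcal{V}\le a_{k}\mathcal{V}+b_{k}$, with $a_{k}<1$.
\item The loop, with or without restarts, has a unique invariant law $\rho$, whose moments of each order are uniformly bounded. The Poisson operator $Zg=\sum_{j\ge0}(\cK^{j}g-\rho(g))$ satisfies $\|Zg\|_{k}\le C_{k}\|g\|_{k}$ for $1\le k\le10$, and for all $k\ge1$ if $p=p_{0}$.
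\item For two such loops and $\|g\|_{9}<\infty$,
\begin{equation}
\begin{aligned}
\rho'(g)-\rho(g)&=\rho'\big((\cK'-\cK)Zg\big),\\
Z'g-Zg&=Z'(\cK'-\cK)Zg+\mathrm{const}.
\end{aligned}\label{eq:pert}
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) Choose the norm and $r$ so that $A-BL$ has operator norm at most $a<1$. By Minkowski's inequality and Lemma~\ref{lem:step},
\[
(\pi_{L}p\mathcal{V})^{1/k}\le(a+C\delta)|x|_{c}+C_{k},
\]
with $C$ independent of $k$. This gives the first claim. The restarted loop satisfies the same inequality with a larger $b_{k}$.

2) We use Harris' theorem in the form of~\cite[Th.~3.6]{hairer}; see also~\cite{hm}. Suppose that a kernel satisfies the above drift inequality. Suppose also that its transition laws from $x$ and $\tilde{x}$ are at total variation distance at most $1-\alpha$, with $\alpha>0$, whenever $\mathcal{V}(x)+\mathcal{V}(\tilde{x})\le\beta$, for some $\beta>2b_{k}/(1-a_{k})$. Then it has a unique invariant law, and it converges geometrically in the supremum norm weighted by $1+\mathcal{V}$. The constants depend only on $a_{k},b_{k},\alpha,\beta$.

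The nominal laws $\cN((A-BL)x,\Sigma+BSB^{\top})$ satisfy the overlap condition for every $\beta$. By Lemma~\ref{lem:step}, the true laws are within $C\delta(1+|x|)$ of them in total variation. So one $\delta_{0}$ serves for all $k\le10$, and restarts only improve the overlap. The conclusion passes from $x_{t}$ to $\xi_{t}$ because $p$ and $\pi_{L}$ are bounded in $\|\cdot\|_{k}$. The moment bounds follow from the drift inequality.

3) We have $(I-\cK')Zg=g-\rho(g)-(\cK'-\cK)Zg$. Integrate this against $\rho'$ for the first identity, and apply $Z'$ to it for the second.
\end{IEEEproof}

\begin{lem}\label{lem:avg}
Let $\delta\le\delta_{0}$, $p\in\cP(\delta)$ and $u_{t}=-L_{t}x_{t}+v_{t}$, where $L_{t}$ is a function of the history up to $x_{t}$. Suppose that $L_{t}=L_{0}$ for $t<\tau$ and $|L_{t}-\Ls|\le r$ for $t\ge\tau$; the value $\tau=\infty$ is allowed. Put $e_{t}=|L_{t}-\Ls|\mathbf{1}_{t\ge\tau}$. Let $\mu^{(n)}$ be the mixture of the nominal steady-state law under $L_{0}$, with weight $\min\{1,\tau/n\}$, and $\ms$.

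Then $\xi_{t}$ has uniformly bounded moments of every order. For $k\ge1$ and $\|g\|_{k}\le1$,
\begin{align*}
\frac{1}{n}\sum_{t<n}(1+|x_{t}|)^{k}&\le C_{k}+\zeta_{n},\\
\Big|\frac{1}{n}\sum_{t<n}g(\xi_{t})-\mu^{(n)}(g)\Big|&\le\frac{C_{k}}{n}\sum_{t<n}(\delta+e_{t})(1+|x_{t}|)^{k+1}+\zeta_{n}.
\end{align*}
The constants do not increase when $r$ is reduced.
\end{lem}

\begin{IEEEproof}
Treat the periods $t<\tau$ and $t\ge\tau$ separately, with $L_{c}=L_{0}$ and $L_{c}=\Ls$, respectively.

1) The drift inequality of Lemma~\ref{lem:erg} holds conditionally on the history, which bounds all moments. Summing it over a period bounds $(1-a_{k})\sum\mathcal{V}(x_{t})$ by $nb_{k}$, plus an initial term, plus a martingale. By Burkholder's inequality, the last two contribute $n\zeta_{n}$.

2) Let $\mu_{c}$ and $Z$ belong to the nominal loop with gain $L_{c}$, without restarts, and put $\bar{g}=\pi_{L_{c}}Zg$. Then $\|\bar{g}\|_{k}\le C_{k}$ and $\bar{g}-\pi_{L_{c}}p_{0}\bar{g}=\pi_{L_{c}}g-\mu_{c}(g)$. Hence
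\begin{align*}
g(\xi_{t})-\mu_{c}(g)={}&\big[g(\xi_{t})-\pi_{L_{t}}g(x_{t})\big]+\big[\bar{g}(x_{t+1})-\pi_{L_{t}}p\bar{g}(x_{t})\big]\\
&+\big[\bar{g}(x_{t})-\bar{g}(x_{t+1})\big]\\
&+(\pi_{L_{t}}-\pi_{L_{c}})g(x_{t})+(\pi_{L_{t}}p-\pi_{L_{c}}p_{0})\bar{g}(x_{t}).
\end{align*}
The first two brackets are martingale differences, and the third telescopes. Their sums are at most $n\zeta_{n}$. By \eqref{eq:gain} and Lemma~\ref{lem:step}, the last two terms are at most $C_{k}(\delta+e_{t})(1+|x_{t}|)^{k+1}$.
\end{IEEEproof}

\end{document}
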